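\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Exact Recovery for LongSync\\ and a Correction to its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group synchronization must cope with heavily corrupted measurements. The LongSync algorithm of Li, Shi and Lerman estimates the corruption of each measurement from cycles of a fixed length $c$. Its convergence proof under the uniform corruption model combines five concentration inequalities, an empirical process bound and an equitable coloring theorem. We give a self-contained proof, valid for every compact group, whose only probabilistic tool is one moment computation. The theorem also needs a correction: its stated dependence on the probability $q_g$ of a clean edge is false. For $SO(3)$ and $c=3$ we prove that the right order is $q_g^{-16/3}$, rather than $q_g^{-14/3}$. Our proof gives the stated sample complexity for every fixed $q_g$, with no $\epsilon$ loss in the edge probability. After a change of normalization in the initial step, it gives the stated complexity for all $q_g$ when $c\le 9$.
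\end{abstract}

\section{Introduction}

A global Structure from Motion pipeline has to infer camera orientations from relative rotations, many of which are wrong. Cycles expose these errors, because correct relative rotations multiply to the identity around any cycle. Triangles are scarce in sparse graphs and absent from bipartite ones. Li, Shi and Lerman~\cite{LSL} therefore introduced LongSync, which repeatedly reweights the cycles of a given length $c$.

Their main theorem (Theorem~4.1 of~\cite{LSL}, formalized there as Theorem~C.2) concerns a random graph on $n$ nodes with edge probability $p$, in which each edge is clean with probability $q_g$. It asserts that the error after $t\ge1$ iterations is at most $1/(2c\beta_t)$, where the parameters $\beta_t$ grow geometrically. For $SO(3)$, the stated sample complexity is
\begin{equation}\label{eq:claimed}
n/\log n\ \gtrsim\ p^{-\frac{c-1}{c-2-\epsilon}}\,q_g^{-\frac{7(c-1)}{3(c-2)}},\qquad 0<\epsilon<c-2 .
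\end{equation}
A proof faces two obstacles. Long cycles overlap, so their inconsistencies are dependent. In addition, a single event must control infinitely many iterations.

In this work we handle the first obstacle by a moment computation and the second by monotonicity. The entire proof is in \S\ref{sec:proof} and \S\ref{sec:lemmas}. We do not prove the theorem verbatim, because both printed versions have counterexamples (Proposition~\ref{prop:lower} and Remark~\ref{rem:false}). We prove the same conclusion, for the same algorithm, under corrected hypotheses.

\subsection{Related Work}

LongSync derives from the cycle-edge message passing (CEMP) algorithm of Lerman and Shi~\cite{CEMP}, who analyzed the case of triangles. We keep the outline of \cite{CEMP,LSL}: compute the mean of the initial estimate, compare bad cycles with good ones, and induct on $t$. Lemma~\ref{lem:step} is a variant of their one-step estimate. The proof in~\cite{LSL}, which is the only one we know for long cycles, uses two inequalities of Janson, the inequalities of Kim--Vu, Vu and Bousquet, the Hajnal--Szemer\'edi theorem, and an empirical process bound from~\cite{CEMP}. None of these is needed here.

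The moment method we use is classical. Janson, Oleszkiewicz and Ruci\'nski~\cite{JOR} bound high moments of subgraph counts by adding one copy at a time. \v{S}ileikis and Warnke~\cite{SW} observe that central moments give simple tail bounds for rooted counts. Barot, Bhamidi and Dhara~\cite{BBD} apply moments of logarithmic order to path counts. Abbe et al.~\cite{AMMSS} and Hopkins and Steurer~\cite{HS} average products of measurements along paths and control the variance through overlaps. Our Lemma~\ref{lem:conc} is of this type, and it covers counts and group-valued products at once. Its proof also uses Ore's bound on dominating sets~\cite{Ore}. One step of our counterexample is the standard level-counting argument for the random energy model~\cite{Derrida}.

\subsection{Contributions of This Work}
\begin{itemize}
\item We give an elementary proof that LongSync converges linearly, for every compact group and every cycle length.
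\item We derive a sample complexity for $SO(3)$ that has no $\epsilon$ loss in $p$. For $c=3$ we prove that its exponent of $q_g$ is optimal, which refutes~\eqref{eq:claimed}.
\item We show that a renormalized initial step attains~\eqref{eq:claimed}, even with $\epsilon=0$, for $3\le c\le9$.
\end{itemize}

\section{Problem Formulation and Preliminaries}

Let $\G$ be a nontrivial compact group with identity $I$ and a continuous bi-invariant metric $\D\le2$. On $SO(3)$ we take $\D(R,R')=\sqrt{1-\langle R,R'\rangle/3}=\|R-R'\|_F/\sqrt6$. Each node $i$ of a graph $([n],E)$ carries an unknown $R_i^*\in\G$. Each edge carries a measurement $R_{ij}=R_{ji}^{-1}$ of $R_{ij}^*=R_i^*R_j^{*-1}$. The aim is to find the corruption levels $s_{ij}^*=\D(R_{ij},R_{ij}^*)$.

In the uniform corruption model UCM$(n,p,q_g)$, all pairs of nodes are independent. A pair is an edge with probability $p$. An edge keeps the value $R_{ij}^*$ with probability $q_g>0$, and otherwise it is \emph{resampled} from the Haar measure.

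\subsection{Notations and Definitions}

Fix $c\ge3$, assume $n\ge c$, and put $k=c-1$. We identify a simple $c$-cycle through $ij$ with the simple path $L$ of $k$ edges from $i$ to $j$. Let $N_{ij}$ be the set of such paths in the graph. Write $R_L$ for the ordered product of the measurements along $L$, and set
\[
d_L=\D(R_L,R_{ij}),\qquad s_L^*=\sum_{e\in L}s_e^*,\qquad G_{ij}=\{L\in N_{ij}:s_L^*=0\}.
\]
Replacing $R_{ij}$ by $R_i^{*-1}R_{ij}R_j^*$ preserves these quantities and the Haar measure. We therefore assume that $R_i^*=I$ for all $i$. The triangle inequality and bi-invariance give
\begin{equation}\label{eq:triangle}
|d_L-s_{ij}^*|\le\D(R_L,I)\le s_L^* .
\end{equation}

\subsection{Review of LongSync for $c$-Cycles}

The parameters are deterministic numbers $\beta_0,\beta_1>0$ and $0<r<1$, with $\beta_{t+1}=\beta_t/r$ for $t\ge1$. Starting from $w_L^{(0)}=1$, LongSync computes
\[
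s_{ij}^{(t)}=\Bigg(\frac{\sum_{L\in N_{ij}}w_L^{(t)}d_L^2}{\sum_{L\in N_{ij}}w_L^{(t)}}\Bigg)^{1/2},
\qquad
w_L^{(t+1)}=\exp\Big(-\beta_t\sum_{e\in L}s_e^{(t)}\Big).
\]
Let $\Delta_t=\max_{ij\in E}|s_{ij}^{(t)}-s_{ij}^*|$. The guarantee asserted in~\cite{LSL} is
\begin{equation}\label{eq:goal}
\Delta_t\le\frac1{2c\beta_t}\qquad\text{for all }t\ge1 .
\end{equation}

\section{Theory for Uniform Corruption Model}

We state the results for rotations here. The general result is Theorem~\ref{thm:main} in the supplementary material.

\begin{thm}\label{thm:so3}
Let $\G=SO(3)$, $c\ge3$ and $0<r<1$. There are constants $K,C$, depending only on $c$ and $r$, such that the following holds for all $p,q_g\in(0,1]$. If $\beta_1=Kq_g^{-1/3}$, $\beta_0=\beta_1^2q_g^{-(c-1)}$ and
\begin{equation}\label{eq:rate}
\frac n{\log n}\ge C\max\Big\{p^{-1}q_g^{-10/3},\ p^{-\frac{c-1}{c-2}}q_g^{-\frac{6c-2}{3(c-2)}}\Big\},
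\end{equation}
then \eqref{eq:goal} holds with probability at least $1-1/n$.
\end{thm}

Comparing exponents shows that \eqref{eq:claimed}, with a large enough constant, implies \eqref{eq:rate} in each of the following cases:
\begin{itemize}
\item $q_g$ is fixed, in which case one may take $\epsilon=0$;
\item $q_g\ge p^{\epsilon/c}$;
\item $c\ge5$ and $p\le q_g^{c-13/3}$.
\end{itemize}
In these cases Theorem~4.1 of~\cite{LSL} holds as stated. Some such restriction is necessary.

\begin{prop}\label{prop:lower}
Let $\G=SO(3)$, $c=3$, $p=1$ and $q_g=n^{-\alpha+o(1)}$, where $3/16<\alpha<1/4$. For every choice of $\beta_0,\beta_1,r$, possibly depending on $n$, the probability of \eqref{eq:goal} tends to $0$.
\end{prop}

The rate \eqref{eq:claimed} corresponds to $\alpha=3/14$, which lies in this range. The rate \eqref{eq:rate} corresponds to the endpoint $\alpha=3/16$. The loss occurs in the initial estimate, which varies only quadratically with $s_{ij}^*$ near zero. A different normalization makes it vary linearly.

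\begin{prop}\label{prop:normalized}
Let $\G=SO(3)$, $3\le c\le9$ and $0<r<1$. Put $M_{ij}=\sum_{L\in N_{ij}}R_L$, and start LongSync from
\[
s_{ij}^{(0)}=\Big(1-\frac{\langle M_{ij},R_{ij}\rangle}{\sqrt3\,\|M_{ij}\|_F}\Big)^{1/2}.
\]
There are $K,C$, depending only on $c$ and $r$, such that \eqref{eq:goal} holds with probability at least $1-1/n$ whenever $\beta_0=\beta_1=Kq_g^{-1/3}$ and $n/\log n\ge Cp^{-\frac{c-1}{c-2}}q_g^{-\frac{7(c-1)}{3(c-2)}}$.
\end{prop}

The original initial step is the same formula with denominator $3|N_{ij}|$. Table~\ref{tab:rates} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Reference & Order of $n/\log n$\\ \hline
CEMP \cite{CEMP} & $p^{-2}q_g^{-28/3}$\\
ReSync \cite{ReSync} & $p^{-2}q_g^{-7}$\\
Stated in \cite{LSL} for $c=3$ (refuted by Proposition~\ref{prop:lower}) & $p^{-2-\epsilon}q_g^{-14/3}$\\ \hline
Theorem~\ref{thm:so3}, $c=3$ & $p^{-2}q_g^{-16/3}$\\
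Theorem~\ref{thm:so3}, $c=4$ & $p^{-3/2}q_g^{-11/3}$\\
Theorem~\ref{thm:so3}, $c\ge5$ & at most $p^{-(c-1)/(c-2)}q_g^{-10/3}$\\
Proposition~\ref{prop:normalized} (renormalized start), $c\le9$ & $(p\,q_g^{7/3})^{-(c-1)/(c-2)}$\\ \hline
Information theoretic bound & $p^{-1}q_g^{-2}$
\end{tabular}
\caption{Sample complexities for $SO(3)$. The first three rows and the last are as listed in~\cite{LSL}.}
\label{tab:rates}
\end{table}

\section{Conclusion}

Linear convergence of LongSync follows from the concentration of five path sums per edge, and one moment bound covers all five. Two questions remain open. First, we have shown that the exponent of $q_g$ in \eqref{eq:rate} is optimal only for $c=3$. Second, Proposition~\ref{prop:lower} rules out the bound \eqref{eq:goal} but does not rule out convergence after a transient. We do not know whether the unmodified algorithm always converges in that weaker sense under~\eqref{eq:claimed}.

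\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Main Theory}

\subsection{Theory for Compact Groups}

Let $s$ be the corruption level of a single edge, and let $q_*=P(s=0)\ge q_g$. Define
\[
\Psi(\tau)=\Big(\frac{\E\,\ee^{-\tau s/2}}{q_*}\Big)^k-1,\qquad
\kappa=pq_g^2,\qquad
\Lambda(\delta)=n\min\Big\{\delta^2\kappa,\ (\delta^2\kappa^k)^{\frac1{k-1}}\Big\}.
\]

\begin{thm}\label{thm:main}
There is a constant $a>0$, depending only on $c$ and $(\G,\D)$, with the following property. Put $\tau_0=(q_g^k\beta_0)^{1/2}$, and suppose that $\delta>0$ satisfies
\begin{gather}
\Psi(\tau_0)+\delta\le a\,\tau_0^2/\beta_1^2,\qquad \Psi(\beta_1)+\delta\le a\,r^2,\label{eq:H1}\\
\delta\,\tau_0^2\le a\max\big\{\sqrt{1-q_g},\ 1/\beta_0\big\}.\label{eq:H2}
\end{gather}
Then \eqref{eq:goal} holds with probability at least $1-20n^2\ee^{-a\Lambda(\delta)}$.
\end{thm}

By dominated convergence, $\Psi(\tau)\to0$ as $\tau\to\infty$. The hypotheses can therefore always be met by taking $\beta_1$ large, then $\beta_0$ large, and then $\delta$ small. In particular, for every compact group and all fixed $q_g$ and $r$, the condition $n/\log n\ge Cp^{-(c-1)/(c-2)}$ suffices.

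Theorem~C.2 of~\cite{LSL} is phrased in terms of $V(\beta)=\sup_{\tau>\beta}\operatorname{Var}f(\tau s_L^*)$, where $f(x)=x^2\ee^{2-x}/4$, instead of $\Psi$. For rotations we also obtain it in that form.

\begin{cor}\label{cor:printed}
Let $\G=SO(3)$, and fix $c$, $r$ and $\bar q<1$. There is $a'>0$ such that, if $q_g\le\bar q$,
\[
\beta_0>16k^2(1-q_g^k)\,q_g^{-2k}\beta_1\qquad\text{and}\qquad V(\beta_1)\le a'q_g^k,
\]
then for every $\epsilon>0$ the probability that \eqref{eq:goal} fails is at most
\[
20n^2\exp\Big(-a'\min\Big\{\frac{np}{\beta_0^2},\ \frac{n^{k-1-\epsilon}p^k}{\beta_0^2},\ n^{\epsilon/k}\Big\}\Big).
\]
\end{cor}

The condition on $\beta_0$ is the printed one, and the condition on $V$ differs only in its constant. Up to constants, the failure probability is at most the printed one, provided the parameter $\eta$ there takes the value $1/(2k\beta_0)$ that its proof uses.

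\begin{rem}\label{rem:false}
Theorem~C.2 of~\cite{LSL} is false verbatim. Take $\G=SO(3)$, $c=3$, $p=1$, $r=1/2$, $q_g^2=1-\lambda$, $\beta_0=1$ and $\beta_1=1/(100\lambda)$, for a small fixed $\lambda>0$. Its hypotheses hold for large $n$, and its probability bound tends to $1$. On a clean edge, $(s_{ij}^{(0)})^2\to\lambda$ in probability. All weights $w_L^{(1)}$ lie in $[\ee^{-3},1]$, so $\Delta_1^2\ge\ee^{-3}\lambda-o(1)$. For small $\lambda$ this contradicts $\Delta_1\le100\lambda/6$.

The cause is a square root omitted in Lemma~C.7 of~\cite{LSL}. Restoring it leads to the condition $\beta_0\gtrsim\beta_1^2(1-q_*^k)/(q_gq_*)^k$. Since $\Psi\le q_*^{-k}-1$, that condition implies the bound on $\Psi(\tau_0)$ in~\eqref{eq:H1}.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For $0\le\tau\le\infty$, let
\[
Z_{ij}(\tau)=\sum_{L\in N_{ij}}\ee^{-\tau s_L^*/2},
\]
where the value at $\infty$ is the limit. This function decreases from $Z_{ij}(0)=|N_{ij}|$ to $Z_{ij}(\infty)=|G_{ij}|$. The edges of a path are independent, so $\E Z_{ij}(\tau)=(1+\Psi(\tau))\,\E Z_{ij}(\infty)$. We need two lemmas, both proved in \S\ref{sec:lemmas}.

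\begin{lemma}[Path sums]\label{lem:conc}
Fix $i\ne j$, $0<\delta\le1$, $\tau\in[0,\infty]$, and a measurable $F:\G\to[-1,1]$ with Haar mean zero. Let $a_0=1/(32\ee^2k^3)$. Each of the inequalities
\[
\text{\rm(a)}\ \ \Big|\frac{Z_{ij}(\tau)}{\E Z_{ij}(\tau)}-1\Big|\le\delta,
\qquad\qquad
\text{\rm(b)}\ \ \Big|\frac{\sum_{L\in N_{ij}}F(R_L)}{q_g^k\,\E|N_{ij}|}-F(I)\Big|\le\delta
\]
fails with probability at most $\ee^{2-a_0\Lambda(\delta)}$.
\end{lemma}

\begin{lemma}[One update]\label{lem:step}
Let $ij\in E$ with $G_{ij}\neq\emptyset$, and let $\tau>0$. Suppose that
\begin{equation}\label{eq:ratio}
w_L^{(t+1)}\le\ee^{c-\tau s_L^*}\,w_{L'}^{(t+1)}\qquad\text{for all }L\in N_{ij},\ L'\in G_{ij}.
\end{equation}
Then
\[
|s_{ij}^{(t+1)}-s_{ij}^*|^2\le\frac{3\ee^c}{\tau^2}\Big(\frac{Z_{ij}(\tau)}{Z_{ij}(\infty)}-1\Big).
\]
\end{lemma}

\begin{proof}[Proof of the main theorem]
Let $z>0$ be the Haar mean of $\D(\cdot,I)^2$. Take
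\[
a=\min\big\{a_0,\ 1/(48c^2\ee^c),\ \sqrt z/(32c)\big\}.
\]
Then \eqref{eq:H1} forces $\delta\le1/2$. Put $\tau_t=\beta_t$ for $t\ge1$.

\emph{Step 1: the good event.} For each edge $ij$, apply Lemma~\ref{lem:conc}(a) with $\tau=0,\tau_0,\tau_1,\infty$. Apply part (b) with $F=(\D(\cdot,R_{ij})^2-z)/4$. We may condition on the pair $ij$ for this purpose, because no path uses it. All five inequalities hold for all edges with probability at least $1-20n^2\ee^{-a\Lambda(\delta)}$. We work on this event, and the rest of the proof is deterministic.

By (a), $G_{ij}\neq\emptyset$. By (a) and \eqref{eq:H1}, for $t=0,1$,
\begin{equation}\label{eq:Z}
\frac{Z_{ij}(\tau_t)}{Z_{ij}(\infty)}-1\le4a\,\frac{\tau_t^2}{\beta_{t+1}^2},
\end{equation}
because $(1+\Psi)\frac{1+\delta}{1-\delta}-1\le4(\Psi+\delta)$. For $t\ge1$, the left side of \eqref{eq:Z} is nonincreasing in $t$ and the right side equals $4ar^2$. Hence \eqref{eq:Z} holds for every $t\ge0$.

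\emph{Step 2: the first weights.} Let $\phi(x)=\big((1-q_g^k)z+q_g^kx^2\big)^{1/2}$. By (a) with $\tau=0$ and by (b),
\[
(s_{ij}^{(0)})^2-z=4q_g^k\,\frac{F(I)+\delta'}{1+\delta''}\qquad\text{with }|\delta'|,|\delta''|\le\delta .
\]
Since $z+4q_g^kF(I)=\phi(s_{ij}^*)^2$, we get $|(s_{ij}^{(0)})^2-\phi(s_{ij}^*)^2|\le16q_g^k\delta$. Now use \eqref{eq:H2} and the bound $|\sqrt x-\sqrt y|\le\min\{|x-y|/\sqrt y,\ \sqrt{|x-y|}\}$. They give, for every edge $e$,
\[
\beta_0|s_e^{(0)}-\phi(s_e^*)|\le\min\Big\{\frac{16\,\delta\tau_0^2}{\sqrt{z(1-q_g)}},\ 4\sqrt{\beta_0\delta\tau_0^2}\Big\}\le\frac1{2c}.
\]
For $0\le x\le2$ we have $\phi(x)\le2$, and therefore
\[
\beta_0(\phi(x)-\phi(0))=\frac{\tau_0^2x^2}{\phi(x)+\phi(0)}\ge\frac{\tau_0^2x^2}4\ge\tau_0x-1 .
\]
Summing over the edges of $L\in N_{ij}$ and $L'\in G_{ij}$ yields $\log(w_L^{(1)}/w_{L'}^{(1)})\le1+k-\tau_0s_L^*$. This is \eqref{eq:ratio} for $t=0$, with $\tau=\tau_0$.

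\emph{Step 3: induction.} Suppose that \eqref{eq:ratio} holds at time $t$ for all edges, with $\tau=\tau_t$. Lemma~\ref{lem:step} and \eqref{eq:Z} give
\[
\Delta_{t+1}^2\le\frac{12\ee^ca}{\beta_{t+1}^2}\le\frac1{(2c\beta_{t+1})^2}.
\]
It follows that $|\log w_L^{(t+2)}+\beta_{t+1}s_L^*|\le1/2$ for every path $L$. Thus \eqref{eq:ratio} holds at time $t+1$, with $\tau=\tau_{t+1}$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Proofs of Auxiliary Results}

\subsection{The Two Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\mathcal P$ be the set of simple $k$-edge paths from $i$ to $j$ in the complete graph. Put $\mu=p\,\E\ee^{-\tau s/2}\ge\kappa$. For $L\in\mathcal P$, define
\[
Y_L=\mu^{-k}\one_{L\subseteq E}\,\ee^{-\tau s_L^*/2}\ \text{ in case (a)},\qquad
Y_L=(pq_g)^{-k}\one_{L\subseteq E}\,F(R_L)\ \text{ in case (b)}.
\]
In case (a), $\E Y_L=1$. In case (b), $\E Y_L=F(I)$, because one resampled edge makes $R_L$ Haar distributed. In both cases we must bound $X=|\mathcal P|^{-1}\sum_L(Y_L-\E Y_L)$.

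\emph{Mixed moments.} Suppose that $L_1,\dots,L_m\in\mathcal P$ cover $u$ distinct edges. Let $\nu=km-u$ be the number of repetitions. We claim that
\begin{equation}\label{eq:mixed}
|\E\,Y_{L_1}\cdots Y_{L_m}|\le\kappa^{-\nu}.
\end{equation}
In case (a), keeping one factor for each distinct edge gives the bound $\mu^{u-km}\le\kappa^{-\nu}$. In case (b), at least $2u-km$ edges are used exactly once. If one of these is resampled, integrating over its value gives zero. The expectation is therefore at most $(pq_g)^{-km}p^uq_g^{2u-km}=\kappa^{-\nu}$ in absolute value.

Deleting paths does not increase $\nu$, and $|\E Y_L|\le1$. Expanding the product and using \eqref{eq:mixed} gives
\begin{equation}\label{eq:centered}
\Big|\E\prod_{l=1}^m(Y_{L_l}-\E Y_{L_l})\Big|\le2^m\kappa^{-\nu}.
\end{equation}

\emph{Half of the paths meet the other half.} Let $m$ be even, and join two indices when their paths share an edge. By independence, the left side of \eqref{eq:centered} vanishes if some index is isolated. Otherwise, two-color a spanning tree of each component, and enlarge the smaller color class to size $m/2$. Every index outside this set has a neighbor in it. There are at most $2^m$ possible sets, and by symmetry it suffices to consider $\{1,\dots,m/2\}$.

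Now choose $L_1,\dots,L_m$ independently and uniformly from $\mathcal P$. Let $h_l$ count the edges of $L_l$ that lie on earlier paths, so that $\nu=\sum_lh_l$. We have shown that
\begin{equation}\label{eq:moment}
\E X^m\le4^m\,\E\Big[\prod_{l\le m/2}\kappa^{-h_l}\prod_{l>m/2}\kappa^{-h_l}\one_{h_l\ge1}\Big].
\end{equation}

\emph{Adding one path.} If $h_l=h$, then at least $\min(h,k-1)$ interior nodes of $L_l$ lie on earlier paths. For $h=k$ this is clear. For $h<k$, fix an unshared edge of $L_l$ and map each shared edge to its endpoint nearer to that edge. The images are distinct interior nodes.

The earlier paths have at most $(k-1)m$ interior nodes. Given those paths, $L_l$ contains at least $b$ of these nodes with probability at most
\[
\binom{k-1}b\Big(\frac{(k-1)m}{n-2}\Big)^b\le x^b,\qquad\text{where }x=k^2m/n .
\]
Take $m$ to be the largest even integer with $m\le a_0\Lambda(\delta)$. If $m=0$, the lemma is trivial. By the definition of $\Lambda$, both $x/\kappa$ and $x^{k-1}/\kappa^k$ are at most $k^2a_0\delta^2\le1$. Hence
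\[
\E\big[\kappa^{-h_l}\one_{h_l\ge1}\,\big|\,L_1,\dots,L_{l-1}\big]
\le\sum_{h=1}^{k-1}\Big(\frac x\kappa\Big)^h+\frac{x^{k-1}}{\kappa^k}
\le\theta:=\frac{\delta^2}{32\ee^2}.
\]
Integrating out $L_m,\dots,L_1$ in \eqref{eq:moment} gives $\E X^m\le4^m(1+\theta)^{m/2}\theta^{m/2}\le(\delta/\ee)^m$. By Markov's inequality, $P(|X|>\delta)\le\ee^{-m}\le\ee^{2-a_0\Lambda(\delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\pi_L$ be the weights $w_L^{(t+1)}$, normalized to have sum $1$ over $N_{ij}$. Summing \eqref{eq:ratio} over $L'$ gives $\pi_L\le\ee^{c-\tau s_L^*}/|G_{ij}|$. By the triangle inequality in $L^2(\pi)$ and \eqref{eq:triangle},
\[
|s_{ij}^{(t+1)}-s_{ij}^*|^2\le\sum_L\pi_L(s_L^*)^2\le\frac{\ee^c}{|G_{ij}|}\sum_{L\in N_{ij}\setminus G_{ij}}(s_L^*)^2\ee^{-\tau s_L^*}.
\]
The claim follows because $x^2\ee^{-\tau x/2}\le3/\tau^2$ for $x\ge0$.
\end{proof}

\subsection{Specialization to Rotations}

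A rotation by the angle $\omega$ lies at distance $(2/\sqrt3)\sin(\omega/2)$ from $I$. Under the Haar measure, $\omega$ has density $(1-\cos\omega)/\pi$ on $[0,\pi]$. The measure $H(x)$ of a ball of radius $x$ therefore satisfies $H(x)\lesssim x^3$, and $H(x)/x^3$ has a positive limit as $x\to0$. Consequently $\E\ee^{-\tau s/2}\le q_g+O(\tau^{-3})$. Since $q_*=q_g$,
\begin{equation}\label{eq:Psi}
\Psi(\tau)\lesssim\frac1{q_g\tau^3}\qquad\text{whenever }q_g\tau^3\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:so3}]
Here $\tau_0=\beta_1$. Take $\delta=bq_g^{2/3}$. By \eqref{eq:Psi}, condition \eqref{eq:H1} holds when $K$ is large and $b$ is small. The left side of \eqref{eq:H2} is $bK^2$. Its right side is at least $a/\sqrt2$ if $q_g\le1/2$, and at least $a2^{-c}K^{-2}$ otherwise. So \eqref{eq:H2} also holds for small $b$. Finally,
\[
\Lambda(\delta)\ge b^2n\min\big\{pq_g^{10/3},\ (p^kq_g^{2k+4/3})^{1/(k-1)}\big\}\ge b^2C\log n .
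\]
Theorem~\ref{thm:main} gives the result once $C$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Let $\tau=\max\{2\beta_1,\tau_*\}$, where $\tau_*$ is a large constant. With probability $\gtrsim\tau^{-3k}$, every edge of $L$ has level in $(1/\tau,2/\tau]$, and then $f(\tau s_L^*)\ge f(2k)$. With probability $\gtrsim1$ we have $s_L^*\ge1$, and then $f(\tau s_L^*)\le f(2k)/2$. Hence $V(\beta_1)\gtrsim\tau^{-3k}$. For any prescribed $K$, a small enough $a'$ therefore forces $\beta_1\ge Kq_g^{-1/3}$.

The hypothesis on $\beta_0$ gives $\tau_0^2\gtrsim\beta_1q_g^{-k}$. By \eqref{eq:Psi},
\[
\Psi(\beta_1)\lesssim K^{-3},\qquad \Psi(\tau_0)\,\beta_1^2/\tau_0^2\lesssim\beta_1^2/(q_g\tau_0^5)\lesssim K^{-1/2}.
\]
Thus \eqref{eq:H1} and \eqref{eq:H2} hold with $\delta=b/\tau_0^2$, for large $K$ and small $b$. With this choice,
\[
\Lambda(\delta)\gtrsim\min\big\{np/\beta_0^2,\ (n^{k-1}p^k/\beta_0^2)^{1/(k-1)}\big\}.
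\]
Let $x$ be the minimum in the statement of the corollary. Then $n^{k-1}p^k/\beta_0^2\ge n^\epsilon x\ge x^{k-1}$, so $\Lambda(\delta)\gtrsim x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normalized}]
Take $\delta=bq_g^{1/3}$, with $K$ large and then $b$ small. For $2\le k\le8$,
\[
\Lambda(\delta)\ge b^2n\min\big\{pq_g^{8/3},\ (p^kq_g^{2k+2/3})^{1/(k-1)}\big\}\ge b^2n\,(pq_g^{7/3})^{k/(k-1)}\ge b^2C\log n .
\]
Apply Lemma~\ref{lem:conc}(a) with $\tau=\beta_1,\infty$, and apply (b) to the nine matrix entries. For large $C$, these bounds hold for all edges with probability at least $1-1/n$.

By (b), a positive multiple of $M_{ij}$ is within $3\delta$ of $I$ in Frobenius norm. Hence $\widehat M_{ij}=\sqrt3M_{ij}/\|M_{ij}\|_F$ is within $6\delta$ of $I$. Since $s_{ij}^{(0)}=\|\widehat M_{ij}-R_{ij}\|_F/\sqrt6$, we get $\Delta_0\le\sqrt6\,\delta\le1/(2c\beta_0)$. This gives \eqref{eq:ratio} at $t=0$, with $\tau=\beta_0$. By (a) and \eqref{eq:Psi}, inequality \eqref{eq:Z} holds with $\tau_t=\beta_t$ for all $t\ge0$. Step~3 of the main proof now applies.
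\end{proof}

\section{Optimality for 3-Cycles}

This section proves Proposition~\ref{prop:lower}. None of the convergence results depends on it. Besides the inequalities of Hoeffding and Chernoff, we use the following consequence of Kolmogorov's exponential bounds~\cite{Kol}. Let $S_n$ be a sum of independent centered variables bounded by a constant, and let $v_n=\operatorname{Var}S_n$. If $x_n\to\infty$ and $x_n=o(\sqrt{v_n})$, then
\begin{equation}\label{eq:Kol}
\log P(S_n\ge x_n\sqrt{v_n})\sim-x_n^2/2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $q=q_g$ and $N=n-2$, and let $\mathcal E$ be the event \eqref{eq:goal}. Let $J$ be the number of clean edges. By symmetry, $\E[J\one_{\mathcal E}]=\E J\cdot P(\mathcal E\mid R_{12}=I)$. Also $J\ge\E J/2$ with high probability. It therefore suffices to show that $P(\mathcal E\mid R_{12}=I)\to0$. We condition on $R_{12}=I$ throughout, and all estimates below hold with probability $1-o(1)$.

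Put $\sigma=q^{-1}n^{-1/4}$ and $\rho=(\sigma q^{1/3})^{1/2}$. The range of $\alpha$ gives
\[
q^{1/3}\ll\rho\ll\sigma\ll1,
\]
where each gap is a positive power of $n$. For $v\ge3$, the path $1,v,2$ has inconsistency $d_v=\D(R_{1v},R_{2v})$. Its weight in $s_{12}^{(1)}$ is $\ee^{-\beta_0X_v}$, where $X_v=s_{1v}^{(0)}+s_{2v}^{(0)}$. Let $W(A)$ be the share of the total weight carried by a set $A$ of nodes. For every $\beta_0>0$,
\begin{equation}\label{eq:share}
W(A)\le|A|/|B|\qquad\text{if }X_u\le X_v\text{ for all }u\in B,\ v\in A .
\end{equation}
Define $S=\{v:d_v\le\rho\}$ and $U(x)=\{v:s_{1v}^*,s_{2v}^*\le x\}$. For the $O(\log n)$ radii $x\in[\sigma,4]$ used below, Chernoff's bound gives
\begin{equation}\label{eq:counts}
|U(x)|\asymp nx^6,\qquad|S\cap U(x)|\lesssim nx^3\rho^3 .
\end{equation}
Steps 1--3 show that $W(S)=o(1)$.

\emph{Step 1: expansion of $X_v$.} For $i=1,2$ we have $(s_{iv}^{(0)})^2=1-Y_{iv}$, where
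\[
Y_{iv}=\frac1{3N}\sum_{u\ne i,v}\langle R_{iu}R_{uv},R_{iv}\rangle .
\]
Hoeffding's inequality gives $\max|Y_{iv}|=O(q^2)$. It also gives
\[
\sum_{u\ge3}R_{iu}=NqI+O(\sqrt{n\log n}),\qquad\sum_{u\ge3}R_{1u}R_{2u}^T=o(n).
\]
Condition on the edges at nodes $1$ and $2$, subject to these two estimates and \eqref{eq:counts}. Put
\[
\mu_v=(s_{1v}^*)^2+(s_{2v}^*)^2,\qquad B_{uv}=R_{1u}^TR_{1v}+R_{2u}^TR_{2v},\qquad
\zeta_v=\sum_{u\ge3,\,u\ne v}\langle R_{uv}-qI,B_{uv}\rangle .
\]
Since $\operatorname{tr}R_{iv}=3(1-(s_{iv}^*)^2)$, we have $Y_{1v}+Y_{2v}=q^2(2-\mu_v)+\zeta_v/(3N)+o(n^{-1/2})$. Linearizing the square roots costs $O(q^4)=o(n^{-1/2})$. Uniformly in $v$, therefore,
\begin{equation}\label{eq:score}
X_v=2-q^2+\frac{q^2\mu_v}2-\frac{\zeta_v}{6N}+o(n^{-1/2}).
\end{equation}
Moreover, $\max_v|\zeta_v|=O(\sqrt{n\log n})$ by Hoeffding's inequality.

\emph{Step 2: nodes outside $T=U(\sigma\log n)$.} Let $x=2^l\sigma\log n\le2$, with $l\ge0$ an integer. If $v\notin U(x)$ and $u\in U(x/2)$, then $\mu_v-\mu_u\ge x^2/2$. Since $q^2x^2\ge n^{-1/2}\log^2n$, equation \eqref{eq:score} gives $X_u\le X_v$. By \eqref{eq:share} and \eqref{eq:counts},
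\[
W\big(S\cap U(2x)\setminus U(x)\big)\lesssim(\rho/x)^3 .
\]
Summing over $l$ gives $W(S\setminus T)=o(1)$.

\emph{Step 3: nodes in $T$.} For $v\in T$, let $\xi_v$ be the part of $\zeta_v$ with $u\notin T$. These variables use disjoint sets of edges, so they are independent. Uniformly in $v\in T$, we have $\zeta_v-\xi_v=O(\sqrt{|T|\log n})=o(\sqrt n)$.

For Haar distributed $R$, the variance of $\langle R,B\rangle$ is $\|B\|_F^2/3$. Here $\|B_{uv}\|_F^2=6+2\operatorname{tr}(R_{1v}^TR_{1u}R_{2u}^TR_{2v})$, so $\operatorname{Var}\xi_v=(2+o(1))n$. Put $y_v=\xi_v/(2\sqrt{n\log n})$. By \eqref{eq:Kol}, for each fixed $y>0$ and uniformly in $v\in T$,
\[
P(y_v\ge y)=n^{-y^2+o(1)} .
\]
Define constants $b<1$ and $\gamma>0$ by $n\sigma^3\rho^3=n^{b+o(1)}$ and $(\sigma/\rho)^3=n^{\gamma+o(1)}$. Then $|S\cap T|\le n^{b+o(1)}$ and $|U(\sigma)|=n^{b+\gamma+o(1)}$. Fix $0<h<\gamma/10$ with $1/h$ an integer.

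By a union bound, no $v\in T$ has $y_v\ge2$. Split $S\cap T$ into the classes $A_l=\{v:lh\le y_v<(l+1)h\}$ for $0\le l<2/h$, placing the nodes with $y_v<0$ in $A_0$. Markov's inequality gives $|A_l|\le n^{b_l}$, where $b_l=b-(lh)^2+h$. In particular, $A_l$ is empty if $b_l<0$.

If $b_l\ge0$, let $A_l'=\{u\in U(\sigma):y_u\ge(l+2)h\}$. Its expected size is at least $n^{b_l+\gamma-9h+o(1)}$, so $|A_l'|\ge n^{b_l+h}$ by Chernoff's bound. For $u\in A_l'$ and $v\in A_l$, we have $y_u-y_v\ge h$ and $q^2\mu_u/2\le n^{-1/2}$. Hence $X_u\le X_v$ by \eqref{eq:score}, and \eqref{eq:share} gives $W(A_l)\le n^{-h}$.

Thus $W(S)=o(1)$, and so $\Delta_1\ge s_{12}^{(1)}\ge\rho/2$. If $\beta_1>1/\rho$, this contradicts \eqref{eq:goal}.

\emph{Step 4: the case $\beta_1\le1/\rho$.} We now condition only on $R_{12}=I$. Let $t\ge1$ be the deterministic index with $\beta_t\le1/\rho<\beta_{t+1}$. On $\mathcal E$ we have $\beta_t\Delta_t\le1/6$. Since $|s_{1v}^*-s_{2v}^*|\le d_v$, the weight of the path $1,v,2$ satisfies
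\[
\big|\log w_v^{(t+1)}+2\beta_ts_{1v}^*\big|\le1/3+d_v/\rho .
\]
For $x\in\{\rho/2,3\rho\}$, let $Q(x)=\sum_v\ee^{-2\beta_ts_{1v}^*}\one_{d_v\le x}$. This is a sum of independent variables in $[0,1]$. Because $q\ll\rho^3$,
\[
\E Q(x)=(1+o(1))\,N H(x)\,\E\ee^{-2\beta_ts}\gtrsim n\rho^6\to\infty .
\]
Hence $Q(\rho/2)/Q(3\rho)\to6^{-3}$ in probability. On $\mathcal E$, the paths with $d_v\le\rho/2$ therefore carry a share of at most $\ee^{25/6}/216+o(1)<1/2$ of the weight. It follows that
\[
\Delta_{t+1}\ge s_{12}^{(t+1)}\ge\frac{\rho}{2\sqrt2}>\frac1{6\beta_{t+1}},
\]
which again contradicts \eqref{eq:goal}.
\end{proof}

\end{document}
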